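# The Worst-Case Price of Invitation in One-Round Rank-Order Contests With Private Costs Is Θ(log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contestant who invites her friends also recruits her rivals. We determine what it costs to remove this conflict when types are i.i.d., identities are genuine, and the principal sees who invited whom. First, we give a lottery that places the registered agents in separate divisions, using only the invitation graph. Combined with any symmetric contest in which every type prefers fewer rivals, it makes inviting all neighbors an equilibrium on every network. For large $n$, it uses $O_\varepsilon(\log\log n)$ prizes and, with probability at least $1-\varepsilon$, runs the original contest on at least $(1-\varepsilon)n$ of the $n$ agents. Second, we prove a matching lower bound for agents with a fixed private ability and a private, uniformly distributed cost. It covers every one-round rank-order contest that makes full invitation optimal on every network and pays no agent more than one prize. In the worst case over networks and ability distributions, obtaining a constant fraction of the expected highest ability takes $\Theta(\log\log n)$ prizes. With one prize and a known bound $n$, the best fraction is $\Theta(1/\log\log n)$. If the principal knows the prior and can score solutions numerically, $1+\varepsilon$ prizes in expectation suffice.

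## 1 Introduction

### 1.1 Background

A crowdsourcing contest can only reward people who have heard of it. Shi and Hao [1] proposed letting the contestants spread the task through their social network. In their model, each agent decides whom to invite and whether to submit a costly solution. The principal then awards prizes using the invitation graph and the ranking of the solutions.

They gave two mechanisms. The simple invitation mechanism awards one prize, but its strongest agents invite nobody. The collective invitation mechanism (CIM) awards a prize to every contributor who beats all the agents that could have registered without her. For CIM, full invitation and a small number of winners are supported by experiments on one network.

The number of winners under CIM can be large. On a path, the $k$-th agent has $k-1$ competitors. The threshold bound in [1] then gives her a winning probability of at least $(1-c/M)/k$, where $c$ is the cost and $M$ the prize. So CIM awards $\Omega(\log n)$ prizes in expectation there.

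### 1.2 Challenges

The underlying question is *how much budget or quality a principal must give up so that every agent wants to invite all her neighbors*. Three features make it difficult.

First, one agent may separate a small crowd from a very large one. She must do as well in the large contest as she would in the small one, and such agents may occur at every scale. Second, an invitation changes the other agents' equilibrium behavior. Third, a ranking reveals the quality of a solution only relative to other solutions, and each of those must be paid for.

### 1.3 Our Contribution

We assume throughout that types are i.i.d., invitations are free and observed, and agents neither collude nor create false identities. Call a contest *invitation-proof* if no type of any agent gains by withholding invitations, on any graph.

1. **A general mechanism (Theorems 1 and 2).** The *divisional invitation mechanism* (DIM) makes any symmetric contest invitation-proof, provided every type in that contest prefers fewer rivals. This includes the winner-take-all contest for the agents of [1] and the winner-take-all all-pay contest. DIM uses at most $O_\varepsilon(\log\log n)$ prizes. For large $n$, with probability at least $1-\varepsilon$, one of its divisions contains at least $(1-\varepsilon)n$ agents. Its lottery uses no information about abilities or costs.

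2. **A matching lower bound (Theorems 3 and 4).** Let the cost in [1] be private and uniform on an interval in $(0,M]$, however short. Consider one-round rank-order contests that pay each agent at most $M$. Let $\alpha$ be nonincreasing. With one prize, an invitation-proof contest can obtain an $\Omega(\alpha(n))$ fraction of the expected highest ability, on all large networks and for all ability distributions, if and only if
$$\sum_{l\ge0}\alpha\big(2^{2^l}\big)<\infty .$$
A constant fraction takes $\Theta(\log\log n)$ prizes. The lower bound holds on trees, for one fixed distribution known to the principal.

3. **The loss comes from ranking (Theorem 5).** If the principal knows the prior and observes numerical quality, the coverage guarantee in item 1 needs only $1+\varepsilon$ prizes in expectation.

The double logarithm arises as follows. Consider the agents who can shrink the crowd to size at most $m$ and still expect a good payoff. A contest can keep their number to $O(m^{12/13})$, so a few divisions of size $k$ can compensate all scales from $k$ to $k^{13/12}$. But no contest of constant quality can keep their number below a fixed power of $m$. They are then too many to pay unconditionally, and screening them requires a paid comparison solution at their own scale.

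The results are asymptotic, and the constants are far too large for direct use.

### 1.4 Related Works

The closest work is [1]. We take from it the invitation model, the ranking tree and the benchmark of the highest ability in the crowd. Agents with a fixed quality and a private participation cost were studied by Ghosh and Kleinberg [2]. Effort contests with private abilities are treated in [3], [4], and the value of numerical scores in [5]. Splitting and shortlisting a fixed set of contestants are studied in [6], [7]. The papers [2]–[7] have no invitations. Shen, Feng and Lopes [8] design multi-winner contests that reward referrals, with an emphasis on false identities and budget constraints.

Invitation incentives are better understood in auctions, starting with Li, Hao, Zhao and Zhou [9]. Zhang, Zheng and Zhao [10] give a bidder what she could have won by withholding invitations, and our notion of a claim follows that idea. Zhang et al. [11] obtain invitation incentives from stochastic dominance between random orderings of bidders. We use stochastic dominance between division sizes. Bids in these auctions are free numerical reports, so the cost of comparisons behind our lower bound is absent.

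Several tools are classical. We use light edges as in Sleator and Tarjan [12]. Lemma 3 is a discrete relative of Marcinkiewicz integral estimates and of dimension bounds for mean porous sets [13]. Lemma 7 reflects the square-root height of random trees [14]. Our lotteries use Birkhoff–von Neumann decomposition [15] and systematic sampling [16].

## 2 Invitation Contest Model

### 2.1 Bayesian Game and Base Contests

A principal $p$ and a finite set of agents form a connected social network. Each agent has a private type $\theta$, drawn i.i.d. and independently of the network. Agents are risk neutral.

The principal invites all her neighbors. Every invited agent registers and may invite any subset $e_i$ of her own neighbors. The principal observes the resulting directed *invitation graph* $\mathcal H$ and runs a competition under rules announced in advance. We write $n$ for the number of registered agents.

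**Definition 1 (Base contest).** A *base contest* specifies, for every $s\ge1$, a symmetric contest for $s$ agents with total payment at most $M$, together with a symmetric Bayesian Nash equilibrium. Let $u_s(\theta)\ge0$ be the equilibrium utility of type $\theta$. The base contest is *congestive* if $u_s(\theta)$ is nonincreasing in $s$ for every $\theta$.

**Example 1.** Abilities $q\ge0$ have a continuous cdf $F$ and a finite mean. The following base contests are congestive (Appendix A).

- *Common-cost model* [1]. An agent either abstains or contributes quality $q$ at a cost $c\in(0,M)$. The best contributor wins $M$.
- *Private-cost model.* The choices are the same, but each agent's cost is private, independent of her ability, and uniform on $[c_0,c_1]$, where $0<c_0<c_1\le M$. The best contributor wins $M'=\min\{M,2c_0\}$.
- *All-pay model* [3], [4]. An agent chooses an effort at unit cost and values each unit of prize at $q$. The highest effort wins $M$.

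In the first two models, the *efficiency* of a contest on a network of $n$ agents is its expected best contributed quality divided by $\mathbb E[q_{(n)}]$. Here $q_{(n)}$ is the highest of the $n$ abilities, and the best quality is $0$ if nobody contributes.

### 2.2 Equilibrium Concept

An *invitation contest* assigns to each $\mathcal H$ a competition and a Bayesian Nash equilibrium of that competition under the prior. Let $\pi_i(\theta,\mathcal H)$ be the expected utility of agent $i$ with type $\theta$. Write $\mathcal H'\preceq_i\mathcal H$ if $\mathcal H'$ results from deleting some invitations of $i$ and then deleting the agents no longer reachable from $p$.

**Definition 2 (Invitation-proof).** An invitation contest is *invitation-proof* if $\pi_i(\theta,\mathcal H')\le\pi_i(\theta,\mathcal H)$ for all $i$, all $\theta$ and all $\mathcal H'\preceq_i\mathcal H$.

In such a contest, it is an equilibrium for everyone to invite all neighbors and keep the prior beliefs about types. This holds whatever the agents know or believe about the network. We do not claim that the equilibrium is unique.

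The lower bound concerns the following class.

**Definition 3 (Rank-order contest).** In a *one-round rank-order contest*, the principal draws a random seed independent of the types. She sends each agent a message determined by $\mathcal H$ and the seed. The agents then simultaneously decide whether to contribute. Each agent receives a payment in $[0,M]$ determined by $\mathcal H$, the seed, the set of contributors and their order by quality.

The rules may depend on the prior and on agents' names, and they may pay agents who do not contribute. Both mechanisms of [1] belong to this class.

### 2.3 Invitation Graph and Ranking Tree

As in [1], agent $i$ *leads* $j\ne i$ if every directed path from $p$ to $j$ passes through $i$. This relation is the ancestor relation of the *ranking tree* (the dominator tree), which is rooted at $p$. For a node $i$ of this tree, define:

- $d_i$, the size of her subtree, including herself;
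- $h_i$, the largest subtree size among her children, or $0$ if she has none;
- $a_i=n+1-d_i$.

Thus $a_p=0$. For an agent $i$, $a_i$ is the number of agents who register when she invites nobody.

Call an integer $d\in[1,d_i]$ *admissible* for $i$ if $d\le d_i-h_i$ or $d>h_i$. By withholding invitations, $i$ either loses the whole subtree of her largest child or keeps all of it. So the admissible values include every subtree size she can reach.

**Lemma 1.** *Let $\mathcal H'\preceq_i\mathcal H$.*

*(i) Agent $i$ has the same leaders in both graphs, and $a_j$ is the same in both when $j$ is $i$ or one of her leaders.*

*(ii) Every value admissible for $i$ in $\mathcal H'$ is admissible for her in $\mathcal H$.*

*Proof.* (i) A simple path from $p$ to $i$ uses no invitation of $i$. If $i$ or one of her leaders invites nobody, the difference between the two graphs has no effect on who registers.

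(ii) Primes refer to $\mathcal H'$. By (i), $d_i'\le d_i$. The case $d_i=1$ is trivial, so let $j$ be a child of $i$ in $\mathcal H$ with $d_j=h_i$.

If $j$ is absent from $\mathcal H'$, so is her whole subtree. Then $d_i'\le d_i-h_i$, which proves the claim.

Suppose $j$ is present. A simple path in $\mathcal H$ from $p$ to an agent led by $j$ visits $i$ before $j$, so its part after $j$ survives in $\mathcal H'$. Hence the whole subtree of $j$ is present. Deleting invitations preserves the leading relation among the remaining agents, so $h_i'\ge h_i$. Together with $d_i'\le d_i$, this proves the claim. ∎

## 3 Divisional Invitation Mechanism

### 3.1 Contest Mechanism Characterization

DIM has three phases.

1. **Registration phase.** Agents register and send invitations, which the principal records.
2. **Competition phase.** The principal draws disjoint *divisions* of agents by Algorithm 1. She tells each seated agent the size of her division. Each division plays the base contest.
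3. **Award phase.** Each division is paid as in the base contest. Unseated agents receive nothing.

The mechanism takes an accuracy $\varepsilon\in(0,1)$ and a nonincreasing function $\alpha:\{1,2,\dots\}\to[0,1]$, which trades quality for budget. The main case is $\alpha\equiv1$.

Choose an integer $\kappa$ with $\kappa\ge 2$ and $5/\kappa+e^{-\varepsilon\kappa}\le\varepsilon$. Put $\eta=\kappa^{-2}$ and $\delta=\eta/(\kappa+2)$, so that $(1-\delta)^{\kappa+2}\ge1-\eta$. Then choose an integer $L$ so large that
$$n_0:=4\kappa^2L\quad\text{satisfies}\quad 960\,\delta^{-3}n_0^{12/13}\le L. \tag{1}$$
These constants depend only on $\varepsilon$.

Let $p=j_0,j_1,\dots,j_r=i$ be the path to $i$ in the ranking tree. For $d\ge1$, put $y=a_i+d$ and consider the ratios
$$\frac{y-a_{j_l}}{y-a_{j_{l+1}}},\qquad 0\le l<r .$$
These would be the ratios of consecutive subtree sizes above $i$ if her own subtree had size $d$. The *spread* $\Lambda_i(d)$ is $d$ times the product of those ratios that are at least $2$.

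**Definition 4 (Claim).** A *witness* for $i$ is an admissible $d$ with $\Lambda_i(d)\ge a_i^{1/4}$. An agent is *qualified* if she has a witness. Her *claim* is then $m_i=a_i-1+d$, where $d$ is her least witness. A qualified agent is *regular* if $m_i\ge(1-\delta)n$, and a *gatekeeper* otherwise.

We have $a_i\le m_i\le n$. Informally, $m_i$ is the smallest crowd in which the mechanism concedes that $i$ could have had a seat. Let $\mathbf R$ be the set of regular agents.

**Example 2.** On a long path, the admissible values of agent $i$ are $1$ and $d_i$. Also $\Lambda_i(1)=2$, and $\Lambda_i(d_i)=d_i$ when $d_i\ge2$. So the first 16 agents are gatekeepers, about the last $n^{1/4}$ are unqualified, and all others are regular. A regular agent who stops the invitation chain loses her qualification.

Gatekeepers sit only in divisions of special sizes, called *anchors*. The first anchor is $1$. The anchor $k^+$ after $k$ is the largest power of two not exceeding $(2k)^{13/12}$. Hence
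$$\max\{2k,\;k^{13/12}\}\le k^+\le(2k)^{13/12}. \tag{2}$$

An anchor $k$ is *open* if $k\le n/n_0$. For open anchors, define weights $w_i(k)\ge0$ by
$$w_i(k)=\frac{(1-2\delta)Lk}{m_i}\qquad\text{for regular } i,$$
$$\sum_{\text{anchors }k'\le k}w_i(k')=\min\Big\{1-\eta,\ \frac{n_0k^+}{m_i}\Big\}\qquad\text{for a gatekeeper } i. \tag{3}$$
Unqualified agents have weight $0$. At the last open anchor, $n_0k^+>n\ge m_i$, so the right side of (3) equals $1-\eta$. Finally, put
$$\rho_k=\frac{\sum_i w_i(k)}{Lk},\qquad Z=\sum_{i\in\mathbf R}m_i^{-(\kappa+1)},\qquad \sigma=\lfloor(1-3\eta)n\rfloor .$$

**Algorithm 1: Drawing the divisions.** If $n<n_0$, form no division. Otherwise:

1. Create at most one *main pool*. For $1\le s\le\sigma$, it has $s$ seats with probability $(s^\kappa-(s-1)^\kappa)Z$.
2. Independently for each open anchor $k$, create a pool of $Lk$ seats with probability $\rho_k$.
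3. Fill all created pools at random, giving each agent at most one seat. Given the created pools, a regular agent $i$ enters a main pool of size $s$ with probability $s\,m_i^{-(\kappa+1)}/Z$. Any agent $i$ enters a created pool of anchor $k$ with probability $w_i(k)/\rho_k$.
4. The main pool forms one division. Split the pool of anchor $k$ into $L$ divisions of size $k$.
5. Give each division of size $s$ a half-open interval of length $\alpha(s)$, and place these intervals end to end. Draw $\xi$ uniformly from $[0,1)$. Keep a division only if its interval meets $\xi+\mathbb Z$.

We must show that these lotteries exist. This rests on two counting lemmas.

### 3.2 Counting Unqualified Agents and Gatekeepers

**Lemma 2.** *At most $(n+1)^{11/12}$ agents are unqualified.*

*Proof.* In a rooted tree, call an edge *light* if the parent's subtree is at least twice as large as the child's. Let $\Lambda(v)$ be the size of the subtree of $v$, multiplied by the parent-to-child size ratios of all light edges above $v$. We show by induction that every tree with $d$ nodes satisfies
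$$\sum_v 1/\Lambda(v)\le d^{2/3}. \tag{4}$$

This is clear for $d=1$. Let $d\ge2$. By induction, a child subtree of size $xd$ contributes at most $x^{5/3}d^{2/3}$ if $x\le1/2$, and at most $x^{2/3}d^{2/3}$ if $x>1/2$. The root contributes $x^{5/3}d^{2/3}$ with $x=1/d\le1/2$.

These fractions $x$ sum to $1$. Let $g$ be the one that exceeds $1/2$, or let $g=0$ if there is none. The sum in (4), divided by $d^{2/3}$, is at most
$$g^{2/3}+2^{-2/3}(1-g)\le1-\tfrac23(1-g)+2^{-2/3}(1-g)\le1 .$$
This proves (4).

In the ranking tree, $\Lambda(i)=\Lambda_i(d_i)$, and $d_i$ is always admissible. So an unqualified agent has $\Lambda(i)<(n+1)^{1/4}$. By (4), there are at most $(n+1)^{2/3+1/4}$ such agents. ∎

Lemma 2 says that a large spread is typical in the actual tree. The next lemma says that few agents can have a large spread in a much smaller crowd.

**Lemma 3.** *For every real $Y\ge1$,*
$$\sum_{\text{gatekeepers } i}\min\{1,Y/m_i\}\le480\,\delta^{-2}Y^{12/13}.$$

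*Proof.* We first count the gatekeepers with $m_i\le m$, for a real $m\ge1$. If $d$ is the least witness of a gatekeeper $i$, then
$$d_i-d=n-m_i>\delta n. \tag{5}$$
So all the agents to be counted satisfy $d_i>\delta n$ and $a_i\le m$. The set of agents with these two properties is closed under taking leaders. Its lowest members have disjoint subtrees, so it is the union of at most $1/\delta$ paths from the root.

Fix one such path $p=v_0,v_1,\dots,v_K$, and abbreviate $a_{v_k},d_{v_k},h_{v_k}$ to $a_k,d_k,h_k$. Then $0=a_0<a_1<\dots<a_K\le m$. Let $v_k$ be a gatekeeper with $k<K$ and least witness $d$. There are two cases.

*Case 1: $d>h_k$.* By (5), $d_k-d_{k+1}\ge d_k-h_k>\delta n$. This occurs at most $1/\delta$ times on the path.

*Case 2: $d\le d_k-h_k$.* Then $d\le d_k-d_{k+1}=a_{k+1}-a_k$. To count these agents, define the nondecreasing function
$$g(z)=\big((1+z)^{1/3}-1\big)\mathbf 1[z\ge1].$$
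Using $1+z\le2z$ for $z\ge1$, we get
$$\int_0^\infty g(z)z^{-2}\,dz\le\tfrac32\,2^{1/3}-1<0.9 .$$
Define
$$g_l(y)=g\Big(\frac{a_{l+1}-a_l}{y-a_{l+1}}\Big),\qquad \Phi_k(y)=\prod_{l<k}\big(1+g_l(y)\big),\qquad A_k=\int_{a_k}^{a_{k+1}}\Phi_k(y)\,dy .$$
The function $\Phi_k$ is nonincreasing on $(a_k,\infty)$. Its singularity at $a_k$ has order at most $1/3$, so $A_k$ is finite. For an agent in Case 2,
$$a_k^{1/12}\le\Lambda_{v_k}(d)^{1/3}=d^{1/3}\,\Phi_k(a_k+d)\le d\,\Phi_k(a_k+d)\le A_k. \tag{6}$$

We now bound the sum of the $A_k$. Telescoping the product gives, for $y>a_k$,
$$\Phi_k(y)=1+\sum_{l<k}g_l(y)\Phi_l(y)\le1+\sum_{l<k}g_l(y)\Phi_l(a_{l+1}).$$
A change of variable gives $\int_{a_{l+1}}^\infty g_l(y)\,dy\le0.9\,(a_{l+1}-a_l)$. Monotonicity gives $(a_{l+1}-a_l)\Phi_l(a_{l+1})\le A_l$. Integrating over $(a_k,a_{k+1})$ and summing over $k$, we obtain
$$\sum_{k<K}A_k\le m+0.9\sum_{l<K}A_l,\qquad\text{so}\qquad\sum_{k<K}A_k\le10m .$$
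Suppose $t$ agents fall under Case 2. Their values $a_k$ are distinct positive integers, so (6) gives $\frac{12}{13}t^{13/12}\le10m$. Hence $t\le10m^{12/13}$.

Adding both cases and the last node of each path, the number of gatekeepers with $m_i\le m$ is at most
$$\delta^{-1}\big(1+\delta^{-1}+10m^{12/13}\big)\le12\,\delta^{-2}m^{12/13}.$$
Finally, group the gatekeepers into those with $m_i\le Y$ and those with $2^tY<m_i\le2^{t+1}Y$ for $t\ge0$. The sum in the lemma is at most
$$12\,\delta^{-2}Y^{12/13}\Big(1+2\sum_{t\ge0}2^{-t/13}\Big)\le480\,\delta^{-2}Y^{12/13}. \qquad∎$$

### 3.3 Feasibility of the Lottery

**Lemma 4.** *Algorithm 1 is well defined. Every regular agent is seated in step 3 with probability at most $1-\eta$.*

*Proof.* Let $n\ge n_0$. By (1), $n^{1/13}\ge960\,\delta^{-3}$. Lemma 2 then leaves at most $\delta n/2$ agents unqualified. Lemma 3 with $Y=n$ gives at most $\delta n/2$ gatekeepers. So $|\mathbf R|\ge(1-\delta)n$. Since $(1-\delta)n\le m_i\le n$ on $\mathbf R$,
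$$(1-\delta)n^{-\kappa}\le Z\le(1-\delta)^{-(\kappa+1)}n^{-\kappa}. \tag{7}$$

*Step 1.* The probabilities sum to $\sigma^\kappa Z\le(1-3\eta)/(1-\eta)\le1$.

*Step 2.* By Lemma 3, (1) and (2), the gatekeepers' total weight at anchor $k$ is at most
$$480\,\delta^{-2}(n_0k^+)^{12/13}\le960\,\delta^{-2}n_0^{12/13}k\le\delta Lk .$$
Also $\sum_{i\in\mathbf R}1/m_i$ lies between $1-\delta$ and $1/(1-\delta)$. Therefore
$$1-\eta\le(1-2\delta)(1-\delta)\le\rho_k\le\frac{1-2\delta}{1-\delta}+\delta\le1. \tag{8}$$

*Step 3.* For each created pool, the prescribed probabilities sum over agents to its number of seats. We check that they sum to at most $1$ for each agent.

For a gatekeeper, this follows from (3) and (8). For a regular agent, (7) bounds the probability for the main pool by
$$(1-3\eta)(1-\delta)^{-(\kappa+2)}\le1-2\eta .$$
The open anchors sum to at most $2n/n_0$. So by (8), her probabilities for the anchor pools sum to at most $2L/(n_0(1-\delta)^2)\le\eta$. Her total is at most $1-\eta$.

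We therefore have a nonnegative agent-by-pool matrix with integer column sums and row sums at most $1$. The polytope of such matrices is a bipartite flow polytope, so its vertices are integral. Writing our matrix as a convex combination of vertices gives the required random assignment. ∎

### 3.4 Invitation in Equilibrium

Let $\Gamma_i(s,\mathcal H)$ be the probability that, after step 4, agent $i$ sits in a division of size at most $s$.

**Lemma 5.** *If $\mathcal H'\preceq_i\mathcal H$, then $\Gamma_i(s,\mathcal H')\le\Gamma_i(s,\mathcal H)$ for every $s$.*

*Proof.* The left side is $0$ unless $n'\ge n_0$ and $i$ is qualified in $\mathcal H'$, so assume both. By Lemma 1, the function $\Lambda_i$ is the same in both graphs, and every witness in $\mathcal H'$ is a witness in $\mathcal H$. Hence $m_i\le m_i'$. Since also $n\ge n'$, a gatekeeper in $\mathcal H'$ is a gatekeeper in $\mathcal H$.

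Let $k$ be the anchor with $k\le s<k^+$. There are three cases.

*Gatekeeper in both graphs.* In each graph, $\Gamma_i(s)$ equals the right side of (3). This is nonincreasing in the claim.

*Regular in both graphs.* Agent $i$ sits in a main pool of size $t\le\sigma$ with probability
$$t\,\big(t^\kappa-(t-1)^\kappa\big)\,m_i^{-(\kappa+1)}. \tag{9}$$
She sits in the pool of an open anchor with probability equal to her weight. These probabilities are nonincreasing in $m_i$. The bound $\sigma$ and the set of open anchors can only grow with $n$.

*Regular in $\mathcal H'$ and a gatekeeper in $\mathcal H$.* Since $\sigma'\le m_i'$, summing (9) in $\mathcal H'$ over $t\le s$ gives at most
$$\big(\min\{s,\sigma'\}/m_i'\big)^{\kappa+1}\le\min\{1,(s/m_i')^2\}\le s/m_i'. \tag{10}$$
The anchors up to $k$ add at most $2Lk/m_i'$. Therefore
$$\Gamma_i(s,\mathcal H')\le(2L+1)k^+/m_i'\le n_0k^+/m_i .$$
By Lemma 4, also $\Gamma_i(s,\mathcal H')\le1-\eta$. The smaller of these two bounds is $\Gamma_i(s,\mathcal H)$. ∎

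**Theorem 1 (Full invitation).** *DIM is invitation-proof for every congestive base contest.*

*Proof.* The divisions are drawn independently of the types. So the symmetric equilibrium of the base contest is an equilibrium inside every division. Step 5 keeps a division of size $s$ with probability exactly $\alpha(s)$.

Thus $\pi_i(\theta,\mathcal H)$ is the expectation of $\alpha(s)u_s(\theta)$, where $s$ is the size of the division of $i$ after step 4. We set $s=\infty$, with value $0$, if she has no seat. This is a nonincreasing function of $s$. By Lemma 5, more invitations make $s$ stochastically smaller. ∎

**Remark 1.** The incentive can be made strict at an arbitrarily small cost $\zeta>0$. Pay each agent an additional $\zeta\,2^{-a_i}(1-2^{-|e_i|})$. By Lemma 1, each of her invitations strictly raises this amount. The $t$-th agent in a preorder of the ranking tree has $a_i\ge t$, so the total is at most $\zeta$.

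### 3.5 Crowd Coverage and Budget

Define
$$S_\alpha(n)=\alpha(1)+\sum_{l\ge0:\ 2^{2^l}\le n}\alpha\big(2^{2^l}\big).$$
For $\alpha\equiv1$ and $n\ge2$, this equals $2+\lfloor\log_2\log_2n\rfloor$.

**Theorem 2 (Coverage and budget).** *DIM always holds at most $\lceil9L\,S_\alpha(n)\rceil$ divisions, each of which pays at most $M$. If $n\ge n_0$, then with probability at least $(1-\varepsilon)\alpha(n)$ it holds a division of at least $(1-\varepsilon)n$ agents.*

*Proof.* By (2) and $(13/12)^9>2$, each interval $[2^{2^l},2^{2^{l+1}})$ contains at most nine anchors. So the intervals in step 5 have total length at most
$$\alpha(1)+L\sum_{\text{anchors }k\le n}\alpha(k)\le9L\,S_\alpha(n).$$
Their union contains at most $\lceil9L\,S_\alpha(n)\rceil$ points of $\xi+\mathbb Z$.

If $n\ge n_0$, then $\sigma\ge(1-4\eta)n$. By (7), a main pool with more than $(1-\varepsilon)n$ seats is created with probability at least
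$$(1-\delta)\big[(1-4\eta)^\kappa-(1-\varepsilon)^\kappa\big]\ge1-\delta-4/\kappa-e^{-\varepsilon\kappa}\ge1-\varepsilon .$$
It survives step 5 with probability at least $\alpha(n)$. ∎

**Corollary 1.** *For every ability distribution and every network with $n\ge n_0$, DIM has efficiency at least $\beta(1-\varepsilon)^2\alpha(n)$. In the common-cost model, $\beta=1-c/M$. In the private-cost model, $\beta=\mathbb E[(1-c/M')^+]>0$.*

*Proof.* The ablest agent is seated with probability at least $(1-\varepsilon)^2\alpha(n)$, independently of her ability and cost. The variable $X=F(q_{(n)})^n$ is uniform on $[0,1]$. In any division, her interim probability of winning by contributing is at least $X$. So she contributes whenever her cost is below $X$ times the prize.

The conditional probability of this event is nondecreasing in $q_{(n)}$ and has mean $\beta$. Nondecreasing functions of one random variable are nonnegatively correlated. So, when seated, she contributes expected quality at least $\beta\,\mathbb E[q_{(n)}]$. ∎

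## 4 Lower Bound for Rank-Order Contests

In this section we work in the private-cost model and fix an invitation-proof one-round rank-order contest. Normalize $M=1$ and put $\Delta=c_1-c_0$. We describe an ability by its quantile $x=F(q)$, which is uniform on $[0,1]$.

### 4.1 Strategy and Utility

Fix $\mathcal H$ and its equilibrium. We use three quantities:

- $v_i(x)=\pi_i((x,c_0),\mathcal H)\in[0,1]$, the utility of agent $i$ at the lowest cost;
- $y_i(x)$, the probability that $i$ contributes at quantile $x$, averaged over her cost;
- $\mu(I)$, the expected number of contributors with quantile in $I$.

**Lemma 6.** *The following hold.*

*(i) $v_i(x)\ge\Delta\,y_i(x)$.*

*(ii) $\mathbb E_c\,\pi_i((x,c),\mathcal H)\ge v_i(x)^2/2$.*

*(iii) If $x$ and $x'$ lie in an interval $I$, then $|v_i(x)-v_i(x')|\le\mu(I)$.*

*(iv) If the expected total payment is at most $b$, then $\sum_i\mathbb E\,\pi_i\le b$ and $\mu([0,1])\le b/c_0$.*

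*Proof.* A plan for agent $i$ says whether to contribute after each message. Fix $x$. The utility of a plan is affine in $c$, with slope equal to minus its probability of contributing.

Hence $\pi_i$ is convex in $c$, and the slope of the equilibrium plan is a subgradient. Integrating over $[c_0,c_1]$ gives $v_i(x)-\pi_i((x,c_1),\mathcal H)=\Delta\,y_i(x)$. Utilities are nonnegative because an agent can abstain. This proves (i).

All slopes lie in $[-1,0]$, so $\pi_i((x,c_0+t),\mathcal H)\ge(v_i(x)-t)^+$. The right side is nonincreasing in $t$. Its average over $[0,\Delta]$ is therefore at least its average over $[0,1]$, which is $v_i(x)^2/2$. This proves (ii).

For (iii), let type $(x',c_0)$ copy the plan of type $(x,c_0)$. The seed and the other agents' decisions do not depend on the type of $i$. So the ranking changes only if another contributor has a quantile between $x$ and $x'$. This has probability at most $\mu(I)$, and payments lie in $[0,1]$.

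For (iv), expected payments equal expected utilities plus expected costs. Both are nonnegative, and every contribution costs at least $c_0$. ∎

Part (iii) is where ranking matters. To treat two ability levels differently, the principal must attract a contribution that lies between them.

### 4.2 A Network With Many Cut Nodes

An *$N$-ary tree* is an ordered rooted tree in which every internal node has exactly $N$ children. Nodes are named by their positions. For a node $v$ of a tree $T$, let $T|v$ be the tree obtained by deleting all proper descendants of $v$.

**Lemma 7.** *Let $N\ge2$ be even. Suppose that in every $N$-ary tree with $k$ internal nodes, $N/2\le k<N$, at least a fraction $\gamma$ of the leaves is marked. Then some $N$-ary tree $T^*$ with $N$ internal nodes has a leaf $z^*$ with the following property: at least $\gamma\sqrt N/8$ proper ancestors $v$ of $z^*$ are marked leaves of $T^*|v$.*

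The proof is a double count and is given in Appendix B. The lemma says that if a contest treats many leaves well, then many agents on a single path can each turn themselves into such a leaf.

For $j\ge1$, put
$$N_j=2^{16^j},\qquad I_j=\big[\,1-N_j^{-1/4},\ 1-N_j^{-3}\,\big].$$
These intervals are disjoint because $N_{j+1}=N_j^{16}$. Also $|I_j|\ge N_j^{-1/4}/2$.

Write $N=N_j$. Let $B$ be a tree network rooted at $p$, with at most $N$ agents and a distinguished leaf agent. Let $B[T]$ be the network obtained by identifying this leaf with the root of an $N$-ary tree $T$.

Call $B[T]$ a *level-$j$ tree* if $T$ has $k$ internal nodes with $N/2\le k<N$. Such a tree has between $N^2/2$ and $2N^2$ agents. All but at most $2N$ of them are leaves of $T$. Under full invitation on $B[T]$, define
$$V_i=\sup_{x\in I_j}v_i(x),$$
and let $\bar V$ be the average of $V_i$ over the leaves of $T$.

**Proposition 1.** *Let $b\ge1$, and suppose the expected total payment is at most $b$ on every tree with at most $2N_J^2$ agents. Let $\gamma_1,\dots,\gamma_J\ge0$ be such that $\bar V\ge2\gamma_j$ on every level-$j$ tree. Then $\sum_{j\le J}\gamma_j\le5b/c_0$.*

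*Proof.* We build one network, level by level. Let $B_1$ consist of $p$ and one distinguished agent.

Given $B_j$, mark a leaf $i$ of $T$ if $V_i>\gamma_j$ in the level-$j$ tree $B_j[T]$. Since $V_i\le1$ and $\bar V\ge2\gamma_j$, at least a fraction $\gamma_j$ of the leaves is marked. Take $T_j^*$ and $z_j^*$ from Lemma 7, and let $\mathbf A_j$ be the set of ancestors it provides. Put $B_{j+1}=B_j[T_j^*]$, with distinguished leaf $z_j^*$. This tree has at most $2N_j^2\le N_{j+1}$ agents, so the construction can continue.

From now on, $v_i$ and $\mu$ refer to full invitation on the final tree $B_{J+1}$. Let $i\in\mathbf A_j$. Everything added after level $j$ lies below $i$. So if she withholds the invitations to her children, the invitation graph becomes exactly that of $B_j[T_j^*|i]$, where she is a marked leaf. By invitation-proofness, $v_i(x)>\gamma_j$ for some $x\in I_j$.

Suppose $\mu(I_j)<\gamma_j/2$. By Lemma 6(iii), every $i\in\mathbf A_j$ then has $v_i\ge\gamma_j/2$ throughout $I_j$. Parts (ii) and (iv) give
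$$b\ \ge\ |\mathbf A_j|\cdot|I_j|\cdot\frac{\gamma_j^2}{8}\ \ge\ \frac{\gamma_j^3N_j^{1/4}}{128}.$$
Hence $\gamma_j\le6bN_j^{-1/12}$. In either case,
$$\gamma_j\le2\mu(I_j)+6bN_j^{-1/12}.$$
The intervals $I_j$ are disjoint, $\mu([0,1])\le b/c_0$, and $\sum_jN_j^{-1/12}\le1/2$. Summing gives $\sum_j\gamma_j\le2b/c_0+3b\le5b/c_0$. ∎

### 4.3 The Price of Invitation

Let $F^*$ be the ability distribution with quantile function
$$Q(x)=x+\sum_{l\ge1}N_l^2\,\mathbf 1\big[1-x\le N_l^{-5/2}\big].$$
It has a density, and its mean $1/2+\sum_lN_l^{-1/2}$ is finite.

**Lemma 8.** *Under $F^*$, the efficiency on a level-$j$ tree is at most $2\bar V/\Delta+11N_j^{-1/2}$.*

*Proof.* Write $N=N_j$ and $\tau=N^{-5/2}$. Let $m\in[N^2/2,2N^2]$ be the number of agents. Since $m\tau\le1$,
$$\mathbb E[q_{(m)}]\ \ge\ N^2\big(1-(1-\tau)^m\big)\ \ge\ D:=N^2m\tau/2\ \ge\ N^{3/2}/4 .$$

We bound the best contributed quality term by term in $Q$. The term $x$ and the terms $l<j$ total at most $N$. The terms $l>j$, summed over all agents, have expectation $m\sum_{l>j}N_l^{-1/2}\le1$.

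The term $l=j$ is at most $N^2$ times the number of contributors with $1-x\le\tau$. The expectation of that number is at most
$$2N\tau+mN^{-3}+\tau m\bar V/\Delta .$$
The first summand counts agents who are not leaves of $T$. The second counts quantiles above $I_j$. The third counts leaves with quantile in $I_j$, using Lemma 6(i).

Dividing by $D$, the efficiency is at most
$$8N^{-1/2}+8N^{-1}+2N^{-1/2}+2\bar V/\Delta\ \le\ 11N^{-1/2}+2\bar V/\Delta. \qquad∎$$

**Theorem 3 (Lower bound).** *Consider the private-cost model with ability distribution $F^*$. Let $\alpha$ be nonincreasing with values in $[0,1]$, and let $b\ge1$. Suppose an invitation-proof one-round rank-order contest satisfies both of the following:*

- *it pays at most $bM$ in expectation on every tree with at most $n$ agents;*
- *it has efficiency at least $\alpha(m)$ on every tree with $m$ agents, for $m_0\le m\le n$.*

*Then $S_\alpha(n)\le Cb$, where $C$ depends only on $c_0/M$, $c_1/M$ and $m_0$.*

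*Proof.* Consider the levels $j$ with $2N_j^2\le n$. Set $\gamma_j=0$ for the boundedly many levels with $N_j^2/2<m_0$. For the others, set
$$\gamma_j=\frac\Delta4\Big(\alpha(2N_j^2)-11N_j^{-1/2}\Big)^+ .$$
By Lemma 8 and the monotonicity of $\alpha$, every level-$j$ tree has $\bar V\ge2\gamma_j$. Proposition 1 gives
$$\sum_{j:\ 2N_j^2\le n}\alpha(2N_j^2)\le\frac{20b}{c_0\Delta}+O_{m_0}(1).$$

Every $l\ge6$ lies in $\{4j+2,\dots,4j+5\}$ for exactly one $j\ge1$, and then $2N_j^2\le2^{2^l}$. So $S_\alpha(n)$ is at most $7$ plus four times the sum above. ∎

In the private-cost model, DIM is itself a one-round rank-order contest. The two bounds therefore meet.

**Theorem 4 (Price of invitation).** *Fix $0<c_0<c_1\le M$ and a sufficiently large constant $m_0$. Consider invitation-proof one-round rank-order contests in the private-cost model. Measure efficiency in the worst case over ability distributions and over networks with at least $m_0$ agents.*

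*(i) With total budget $M$, the best efficiency that can be guaranteed on networks with at most $n$ agents is $\Theta(1/\log\log n)$.*

*(ii) A budget of $O(M\log\log n)$ guarantees a positive constant efficiency on these networks. Every positive constant efficiency requires a budget of $\Omega(M\log\log n)$.*

*(iii) Let $\alpha$ be nonincreasing with values in $[0,1]$. Some contest with total budget $M$ has efficiency $\Omega(\alpha(n))$ for all network sizes $n\ge m_0$ if and only if $\sum_{l\ge0}\alpha(2^{2^l})<\infty$.*

*The contests attaining these guarantees never exceed their budgets and do not use the ability distribution. The impossibility statements hold even if the budget binds only in expectation and the distribution is known.*

*Proof.* All the impossibility statements follow from Theorem 3. For the guarantees, apply Theorems 1 and 2 and Corollary 1 with $\varepsilon=1/2$ and $m_0\ge n_0$.

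For (i), take $\alpha(s)=1/(9L(2+\log_2\log_2n))$ for $s\le n$, and $\alpha(s)=0$ otherwise. For (ii), take $\alpha\equiv1$. For (iii), multiply $\alpha$ by a positive constant small enough that $9L\,S_\alpha(n)\le1$ for all $n$. ∎

## 5 Contests With Numerical Scores

Say that the principal *can simulate rivals* if she can sample equilibrium submissions of the base contest and compare them with a real submission, at no cost. In the models of Example 1, this is possible when she knows the prior and observes quality or effort as a number. The anchor divisions are then unnecessary.

**Theorem 5.** *Suppose the base contest is congestive and the principal can simulate rivals. For every $\varepsilon\in(0,1)$, there is an invitation-proof contest that pays each agent at most $M$ and pays at most $(1+\varepsilon)M$ in total in expectation. If $n\ge n_0$, then with probability at least $1-\varepsilon$ it runs the base contest on at least $(1-\varepsilon)n$ real agents.*

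*Proof.* If $n<n_0$, hold no contest. Otherwise, draw only the main division of Algorithm 1, with $\alpha\equiv1$. The coverage claim follows as in Theorem 2.

For each gatekeeper $i$, put $\hat m_i=\max\{m_i,n_0/2\}$. Draw a size $s\in\{1,\dots,\hat m_i\}$ with distribution function $(s/\hat m_i)^2$. Let her play the base contest against $s-1$ simulated rivals, whose winnings the principal keeps.

The three cases of Lemma 5 still hold. A gatekeeper's distribution function is nonincreasing in her claim. A regular agent's probabilities are still given by (9). An agent who is regular in $\mathcal H'$, with $n'\ge n_0$, has $m_i'\ge\hat m_i$. So (10) settles the case in which she becomes a gatekeeper. Invitation-proofness follows as in Theorem 1.

By symmetry, an agent in a contest of size $s$ receives at most $M/s$ in expectation. So gatekeeper $i$ receives at most
$$\sum_{s\le\hat m_i}\frac{2s-1}{\hat m_i^2}\cdot\frac Ms\le\frac{2M}{\hat m_i}.$$
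By Lemma 3 with $Y=n_0/2$, and by (1), all gatekeepers together receive at most
$$\frac{4M}{n_0}\cdot480\,\delta^{-2}n_0^{12/13}\le\frac{2\delta LM}{n_0}\le\varepsilon M .$$
The main division costs at most $M$. ∎

The proof of Corollary 1 applies to this contest too. In the private-cost model it therefore has constant efficiency with $1+\varepsilon$ expected prizes. By Theorem 3, no invitation-proof one-round rank-order contest can match this.

## 6 Conclusions

With i.i.d. types, every congestive symmetric contest can be run on almost all of a large unknown network, with full invitation in equilibrium, for $O(\log\log n)$ prizes. For one-round rank-order contests in the private-cost model, this number is optimal in the worst case. The same bounds determine, up to constant factors, which quality guarantees one prize can support.

The lower bound uses private costs and a single round of submissions. We make no optimality claim for the common-cost or all-pay models, or for incentives that hold only on average over a prior on networks. It remains to find the price of invitation when submissions are sequential, and to obtain constants small enough for practical use.

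## Appendix A: The Base Contests Are Congestive

In the common-cost model, the symmetric threshold equilibrium gives
$$u_s(q)=\big(MF(q)^{s-1}-c\big)^+ .$$
In the all-pay model, the standard symmetric equilibrium [3], [4] gives
$$u_s(q)=M\int_0^qF(t)^{s-1}\,dt .$$
With the convention $F^0=1$, both formulas include $s=1$. Both are nonincreasing in $s$.

In the private-cost model, let $G$ be the cdf of the cost. For $r\ge1$ rivals, let $W_r$ solve
$$W_r'(t)=-r\,W_r(t)^{1-1/r}\,G\big(M'W_r(t)\big),\qquad W_r(0)=1 .$$
The function $G$ is Lipschitz and $G(c_0)=0$. So the solution is unique and stays in $[c_0/M',1]\subseteq[1/2,1]$.

Let an agent of quantile $1-t$ contribute exactly when $c<M'W_r(t)$. The differential equation gives
$$1-W_r(t)^{1/r}=\int_0^tG\big(M'W_r(t')\big)\,dt' .$$
The right side is the probability that a given rival contributes with a higher quantile. Hence $W_r(t)$ is the agent's probability of winning by contributing, and the strategy is an equilibrium.

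For $W\in[1/2,1]$, the quantity $rW^{-1/r}$ increases in $r\ge1$, since its logarithmic derivative is $(r+\ln W)/r^2>0$. The comparison principle for scalar differential equations gives $W_{r+1}\le W_r$. With $W_0\equiv1$, the utility $u_s=(M'W_{s-1}(t)-c)^+$ is nonincreasing in $s$. ∎

## Appendix B: Proof of Lemma 7

An $N$-ary tree with $k$ internal nodes has $(N-1)k+1$ leaves. The number of such trees is the Fuss–Catalan number $\binom{Nk}{k}/((N-1)k+1)$. So there are exactly $\binom{Nk}{k}$ pairs consisting of such a tree and one of its leaves.

Fix $k$ with $N/2\le k<N$. We count triples $(T^*,z^*,v)$ with these properties:

- $T^*$ has $N$ internal nodes, and $z^*$ is one of its leaves;
- $v$ is a proper ancestor of $z^*$;
- $T^*|v$ has $k$ internal nodes, and $v$ is marked in it.

Cutting at $v$ splits a triple bijectively into two parts. One is a tree with $k$ internal nodes and a marked leaf. The other is a tree with $N-k$ internal nodes and any leaf. Averaged over the pairs $(T^*,z^*)$, the number of such $v$ is therefore at least
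$$\gamma\,\binom{Nk}{k}\binom{N^2-Nk}{N-k}\Big/\binom{N^2}{N}=\gamma\Pr[X=k].$$
Here $X$ is the number of red balls among $N$ drawn without replacement from $N^2$ balls, of which $Nk$ are red.

The variable $X$ has mean $k$, variance at most $N/4$, and mode
$$\Big\lfloor\frac{(N+1)(Nk+1)}{N^2+2}\Big\rfloor=k .$$
By Chebyshev's inequality, $|X-k|<\sqrt N$ with probability at least $3/4$. This range contains at most $3\sqrt N$ integers, so $\Pr[X=k]\ge1/(4\sqrt N)$.

Summing over the $N/2$ values of $k$, the average number of suitable ancestors is at least $\gamma\sqrt N/8$. Some pair $(T^*,z^*)$ has at least this many. ∎
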